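# THE SPECTRUM OF THE COST FUNCTIONAL IN INDEFINITE STOCHASTIC LINEAR QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a stochastic linear quadratic (LQ) problem is a quadratic form in the control. Existing Riccati theory tells when this form is positive. This paper studies its whole spectrum, for a finite horizon, deterministic coefficients, indefinite weights, and the filtration of one Brownian motion. Let $n$ and $m$ be the dimensions of the state and the control. For continuous coefficients, the essential spectrum consists of at most $m$ intervals, which are computed from the Riccati equation with a complex control weight. If the coefficients have Hölder continuous derivatives, these intervals are covered almost everywhere by absolutely continuous spectrum of infinite multiplicity. For bounded measurable coefficients, the multiplicity of the singular spectrum is either at most $n$ or infinite, and so is the dimension of the set of optimal controls. For constant coefficients, zero terminal weight, and a definite state weight, the form is determined up to unitary equivalence, apart from its eigenspaces at the eigenvalues of the control weight. A scalar example is diagonalized completely.

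**Key words.** stochastic LQ control, indefinite costs, Riccati equation, absolutely continuous spectrum, spectral multiplicity, Wiener chaos

**AMS subject classifications.** 93E20, 49N10, 47A10

## 1. Introduction.

We study the controlled system and the cost

$$
\begin{aligned}
&dx(t)=[A(t)x(t)+B(t)u(t)]dt+[C(t)x(t)+D(t)u(t)]dW(t),\qquad x(0)=y,\\
&J=E\Big\{\int_0^T[x(t)'Q(t)x(t)+u(t)'R(t)u(t)]dt+x(T)'Hx(T)\Big\},
\end{aligned}\tag{1.1}
$$

where $x(t)\in\mathbf R^n$, $u(t)\in\mathbf R^m$, and no sign is imposed on $Q$, $R$, or $H$. For $y=0$ we have $J=\langle Mu,u\rangle$ with a bounded self-adjoint operator $M$ on the space of adapted controls. We call $M$ the *Hessian*.

Much of indefinite LQ theory, beginning with [5], concerns the bottom of the spectrum of $M$. Sun, Li, and Yong [17] proved that $M$ is uniformly positive if and only if the Riccati equation has a solution $P$ with $R+D'PD$ uniformly positive. Ait Rami, Moore, and Zhou [1] had earlier allowed $R+D'PD$ to be singular, and had parameterized the optimal controls by arbitrary processes with values in its kernel. In spectral terms, the new phenomenon in [1] is that zero can be an eigenvalue of infinite multiplicity. In [1, Example 1.1] the cost does not depend on the control at all, so $M=0$.

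Replacing $R$ by $R-\lambda$ replaces $M$ by $M-\lambda$. This leads to the following questions. *What is the rest of the spectrum? Is it also governed by $R+D'PD$? Can the cost be reduced to principal axes, so that the control space splits into pieces on which a shifted cost vanishes, as in the example of* [1]*?* For deterministic problems with constant $R$, the Hessian is $R$ plus a compact operator, and principal axes always exist. Adapted controls behave differently.

*Example* 1.1. Let $dx=u\,dt+u\,dW$, $x(0)=0$, and $J=E\,x(1)^2$. On deterministic controls the cost is $(\int_0^1u\,dt)^2+\int_0^1u^2dt$, whose spectrum consists of the eigenvalues $1$ and $2$. On adapted controls there is no eigenvalue. The spectrum is the interval $\{\lambda>0:\lambda-\log\lambda\le2\}\approx[0.1586,\,3.1462]$, and it is absolutely continuous with infinite multiplicity. We prove this in section 6.

The purpose of this paper is to show that such intervals are the rule. We prove the following.

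1. For continuous coefficients, the essential spectrum $\Sigma$ of $M$ is a union of at most $m$ compact intervals, some of which may be points. It is the support of a measure given explicitly by the Riccati equation with control weight $R-z$, $z\notin\mathbf R$ (Theorems 3.3 and 3.4).
2. For coefficients of class $C^{1,\alpha}$, the absolutely continuous part of $M$ is unitarily equivalent to multiplication by $\lambda$ on $L^2(\Sigma,d\lambda;\ell^2)$ (Theorem 4.1). This is the main result. It requires no controllability, definiteness, or nondegeneracy of the noise. For such coefficients and $m=1$, principal axes exist only if $M$ is a multiple of the identity.
3. For bounded measurable coefficients, the singular spectrum has multiplicity at most $n$ or infinite (Theorem 5.1).
4. For constant coefficients, the Riccati equation also determines the singular part of $M$ on an explicit open set. If $H=0$ and $Q$ is positive or negative definite, this set omits only the eigenvalues of $R$ (Theorem 5.3).

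The closest earlier work that we know is on the eigenvalue problem for stochastic Hamiltonian systems, introduced by Peng [12] and continued by Jing and Wang [8]. There the parameter multiplies a block of the Hamiltonian. For a scalar state, under a monotonicity condition and an algebraic relation among the coefficients, these papers construct a sequence of simple eigenvalues. We are not aware of an earlier description of the continuous spectrum of the Hessian.

Our results are modeled on the theorems that a self-adjoint Toeplitz operator has connected spectrum [6] and, unless it is scalar, is absolutely continuous [14]. The recursion in section 3 is a continuous analogue of the one for Jacobi matrices on trees (see [2]), and the space of chaos kernels on which it acts is the monotone Fock space of [11]. Section 4 uses the positive commutator method of Putnam [13] and Mourre [10]. The point there is that the required positivity need not be assumed: it follows for almost every $\lambda\in\Sigma$ from the growth of the spectrum with the horizon. Section 5 borrows the use of Poltoratski's theorem to bound multiplicities (cf. [15]) and the idea of spectral averaging [16].

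Section 2 defines the Hessian and solves the complex Riccati equation. Section 3 rewrites the problem as a deterministic one and finds the essential spectrum. Sections 4 and 5 treat the absolutely continuous and singular spectra. Section 6 works out Example 1.1, and section 7 concludes.

## 2. Problem formulation and preliminaries.

**2.1. Notation.** All Hilbert spaces are complex and separable, and inner products are linear in the first argument. A scalar is identified with the corresponding multiple of the identity. The letter $c$ denotes positive constants that may change from line to line.

| Symbol | Meaning |
|---|---|
| $X'$, $X^*$ | transpose, adjoint |
| $\operatorname{Im}X$ | $(X-X^*)/2i$ |
| $\sigma(X)$, $\sigma_{\rm ess}(X)$ | spectrum, essential spectrum |
| $\mathbf 1_\Delta(X)$ | spectral projection of $X=X^*$ for a Borel set $\Delta$ |
| $\mathbf{Tr}$, $\mathbf{mes}$ | trace, Lebesgue measure |

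**2.2. The Hessian.** Let $W$ be a one-dimensional Brownian motion and $\mathcal F_t$ its augmented natural filtration. The coefficients are real and deterministic, and $Q,R,H$ are symmetric. We use three levels of regularity, of which the first is always in force.

*Assumption* **(A)**. $A,B,C,D,Q,R$ are bounded and measurable.

*Assumption* **(C)**. They are continuous on $[0,T]$.

*Assumption* **(S)**. They are of class $C^{1,\alpha}$ on $[0,T]$ for some $\alpha\in(0,1)$.

For $0\le s<T$, let $\mathcal U_s$ be the space of square integrable $\mathbf C^m$-valued controls on $[s,T]$ that are adapted to the increments of $W$ after $s$. Extension by zero embeds $\mathcal U_s$ in $\mathcal U=\mathcal U_0$. Let $J(s,y;u)$ be the cost on $[s,T]$ with $x(s)=y$, extended to complex $y,u$ as a Hermitian form. Then

$$
J(s,y;u)=\langle M_su,u\rangle+2\operatorname{Re}\langle L_sy,u\rangle+y^*P_0(s)y, \tag{2.1}
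$$

where $M_s=M_s^*$ and $L_s:\mathbf C^n\to\mathcal U_s$ are bounded uniformly in $s$, and

$$
\dot P_0+P_0A+A'P_0+C'P_0C+Q=0,\qquad P_0(T)=H.
$$

The Hessian is $M=M_0$. If $(p,q)$ solves the adjoint equation

$$
dp=-(A'p+C'q+Qx)dt+q\,dW,\qquad p(T)=Hx(T), \tag{2.2}
$$

then Itô's formula gives (see [18, Chapter 6] and [17, Proposition 3.1])

$$
M_su+L_sy=Ru+B'p+D'q,\qquad L_s^*u+P_0(s)y=p(s). \tag{2.3}
$$

By independence of increments, the restriction $u^+$ of $u\in\mathcal U$ to $[s,T]$ can be regarded as an element of $L^2(\mathcal F_s;\mathcal U_s)$. Conditioning on $\mathcal F_s$ gives, with $x(0)=0$,

$$
\langle Mu,u\rangle=E\Big\{\int_0^s(x^*Qx+u^*Ru)dt+x(s)^*P_0(s)x(s)+2\operatorname{Re}\langle L_sx(s),u^+\rangle+\langle M_su^+,u^+\rangle\Big\}. \tag{2.4}
$$

Every $u\in\mathcal U$ also has a Wiener chaos expansion

$$
u(t)=u_0(t)+\sum_{k\ge1}\int_{0<t_1<\dots<t_k<t}u_k(t_1,\dots,t_k,t)\,dW(t_1)\cdots dW(t_k). \tag{2.5}
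$$

The map $u\mapsto(u_k)$ is unitary onto the direct sum of the $L^2$ spaces of the simplices. The orthogonal projection $\Pi_s$ onto $\mathcal U_s$ restricts each kernel to the set where all its arguments exceed $s$. In particular, $\Pi_su\to u$ as $s\downarrow0$.

**2.3. The Riccati equation with a complex weight.** Put

$$
\mathcal R(P,z)=PA+A'P+C'PC+Q-(PB+C'PD)(R-z+D'PD)^{-1}(B'P+D'PC),
$$

with $t$ suppressed, and consider

$$
\dot P+\mathcal R(P,z)=0,\qquad P(T)=H. \tag{2.6}
$$

A solution is an absolutely continuous function for which $\Theta=R-z+D'PD$ has a bounded inverse. There is no sign constraint.

PROPOSITION 2.1. *For every $z\notin\mathbf R$, equation* (2.6) *has a unique solution on $[0,T]$. For $s<T$ it is*

$$
P(s,z)=P_0(s)-L_s^*(M_s-z)^{-1}L_s=P_0(s)-\int\frac{\mu_s(d\lambda)}{\lambda-z}, \tag{2.7}
$$

*where $\mu_s(\Delta)=L_s^*\mathbf 1_\Delta(M_s)L_s$. In particular, $\operatorname{Im}P(s,z)\le0$ when $\operatorname{Im}z>0$.*

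*Proof.* By conjugation we may assume $\operatorname{Im}z>0$. Let $P$ be a solution on $[s,T]$. Start from $x(s)=y$ and use the feedback $u=-\Theta^{-1}(B'P+D'PC)x$. By Itô's formula, $p=Px$ and $q=P(Cx+Du)$ solve (2.2), and $(R-z)u+B'p+D'q=0$. Now (2.3) gives $(M_s-z)u=-L_sy$ and then (2.7).

Thus every solution stays in a fixed compact set of matrices with $\operatorname{Im}P\le0$. On this set $\operatorname{Im}\Theta\le-\operatorname{Im}z$, so $\|\Theta^{-1}\|\le1/\operatorname{Im}z$. Hence $\mathcal R(\cdot,z)$ is bounded and Lipschitz near the set, uniformly in $t$, and the local solution extends to $[0,T]$. □

The $n\times n$ matrix measure $\mu_s$ is recovered from $P(s,\cdot)$ by Stieltjes inversion.

**2.4. Some spectral tools.** Let $\mathcal K_s$ be the smallest closed $M_s$-invariant subspace that contains the range of $L_s$. On $\mathcal K_s$, the operator $M_s$ is unitarily equivalent to multiplication by $\lambda$ on $L^2(\mu_s)$. The orthogonal complement is

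$$
\mathcal Z_s=\{u\in\mathcal U_s:\ L_s^*M_s^ju=0\text{ for all }j\ge0\}.
$$

LEMMA 2.2. *For $0<s<T$, the subspace $L^2(\mathcal F_s;\mathcal Z_s)$ of $\mathcal U$ reduces $M$, and $M$ acts on it as $1\otimes M_s$. Thus $\mathcal Z_s$ reduces $M$, and $M$ contains infinitely many orthogonal copies of $M_s|_{\mathcal Z_s}$.*

*Proof.* For a control in this subspace, $u$ and $x$ vanish on $[0,s]$ and $L_s^*u^+=0$. Polarize (2.4). □

We use multiplicity theory [4], Weyl's theorem on compact perturbations, and the following known results.

PROPOSITION 2.3.

(i) (Kato–Rosenblum; see [9, Chapter X].) *Self-adjoint operators that differ by a trace class operator have unitarily equivalent absolutely continuous parts.*

(ii) (De la Vallée Poussin, Poltoratski; see [7].) *Let $\rho$ be a finite positive measure on $\mathbf R$. For $f\in L^1(\rho)$ put $\mathcal C_f(z)=\int f(\lambda)(\lambda-z)^{-1}\rho(d\lambda)$. For almost every $\lambda$ with respect to the singular part of $\rho$,*

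$$
|\mathcal C_1(\lambda+i\epsilon)|\to\infty,\qquad \mathcal C_f(\lambda+i\epsilon)/\mathcal C_1(\lambda+i\epsilon)\to f(\lambda)\qquad(\epsilon\downarrow0).
$$

## 3. The essential spectrum.

Assumption (C) is in force in this section.

**3.1. A deterministic formulation.** We decompose a control according to the first argument of its kernels. For $u$ as in (2.5), let $v(s)=u_0(s)$, and let $w(s)\in\mathcal U_s$ be the control whose kernel of order $k$ is $u_{k+1}(s,\cdot)$.

Let $\mathcal V$ be the space of adapted controls on $[0,1]$. With $\tau=T-s$, the scaling

$$
\tilde u(\theta)=\tau^{1/2}u(s+\tau\theta),\qquad \tilde W(\theta)=\tau^{-1/2}[W(s+\tau\theta)-W(s)]
$$

identifies $\mathcal U_s$ unitarily with $\mathcal V$. Hence $u\mapsto\phi=(v,w)$ is a unitary map of $\mathcal U$ onto $L^2(0,T;\mathcal H)$, where $\mathcal H=\mathbf C^m\oplus\mathcal V$.

Let $\dot\Phi=A\Phi$ and $\Phi(0)=1$. Define $N(s):\mathcal H\to\mathcal H$, $g(s):\mathbf C^n\to\mathcal H$, and $h(s):\mathcal H\to\mathbf C^n$ by

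$$
N(s)=\begin{bmatrix}R+D'P_0D&D'L_s^*\\ L_sD&M_s\end{bmatrix},\qquad
g(s)=\begin{bmatrix}B'P_0+D'P_0C\\ L_sC\end{bmatrix}\Phi,\qquad
h(s)=\Phi^{-1}\begin{bmatrix}B&0\end{bmatrix}. \tag{3.1}
$$

By (2.7), the Schur complement of $M_s-z$ in $N(s)-z$ is exactly $\Theta=R-z+D'P(s,z)D$.

LEMMA 3.1. *The functions $N,g,h$ extend to norm continuous functions on $[0,T]$, and $\sigma(N(T))$ is the set of eigenvalues of $R(T)+D(T)'HD(T)$. Under* (S) *they are of class $C^{1,\alpha}$ on compact subintervals of $[0,T)$.*

*Proof.* After scaling, the problem on $[s,T]$ has terminal weight $H$ and coefficients

$$
(\tau A,\ \tau^{1/2}B,\ \tau^{1/2}C,\ D,\ \tau Q,\ R)(s+\tau\theta),\qquad 0\le\theta\le1.
$$

As elements of $C[0,1]$, these depend on $s$ with the asserted regularity.

The operators in (2.1) depend real analytically on the coefficients. Indeed, in the space of adapted mean square continuous processes, the state is $(1-\mathcal I_{A,C})^{-1}(y+\mathcal I_{B,D}u)$, where the integral operators $\mathcal I$ depend linearly and boundedly on their subscripts.

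At $\tau=0$ the scaled cost is $y^*Hy+E\int_0^1\tilde u^*[R(T)+D(T)'HD(T)]\tilde u\,d\theta$. This identifies $N(T)$. □

THEOREM 3.2. *On $L^2(0,T;\mathcal H)$ we have $(L_0y)(s)=g(s)y$ and*

$$
(M\phi)(s)=N(s)\phi(s)+g(s)\int_0^sh\phi\,dt+h(s)^*\int_s^Tg^*\phi\,dt. \tag{3.2}
$$

*Proof.* The mean $\bar x=x_0$ of the state solves $\dot{\bar x}=A\bar x+Bv$ with $\bar x(0)=y$. The higher kernels are determined recursively by

$$
x_k(t_1,\dots,t_k,t)=(Cx_{k-1}+Du_{k-1})(t_1,\dots,t_k)+\int_{t_k}^t(Ax_k+Bu_k)(t_1,\dots,t_k,r)\,dr,
$$

where the coefficients are evaluated at the last argument. Freeze $t_1=s$. The resulting equations are those for the kernels of the state that starts at time $s$ from $C(s)\bar x(s)+D(s)v(s)$ under the control $w(s)$. The isometry in (2.5) therefore yields

$$
J(0,y;u)=\bar x(T)^*H\bar x(T)+\int_0^T\big[\bar x^*Q\bar x+v^*Rv+J(s,C\bar x+Dv;w(s))\big]ds.
$$

Insert (2.1), and remove the terminal term by integrating the derivative of $\bar x^*P_0\bar x$. The result is

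$$
J(0,y;u)=y^*P_0(0)y+\int_0^T\big[\langle N\phi,\phi\rangle+2\operatorname{Re}\langle g\Phi^{-1}\bar x,\phi\rangle\big]ds.
$$

Since $\Phi(s)^{-1}\bar x(s)=y+\int_0^sh\phi\,dt$, the theorem follows. □

For an interval $I\subset[0,T]$, let $M_I$ be the compression of $M$ to $L^2(I;\mathcal H)$, and let $N_I$ be multiplication by $N(\cdot)$ on this space. As $g(s)$ and $h(s)$ have rank at most $n$, we obtain two facts:

* $M_I-N_I$ is Hilbert–Schmidt.
* For a finite partition of $[0,T]$ into intervals $I_j$, the operator $M-\bigoplus_jM_{I_j}$ has finite rank.

Moreover, $\mathcal U_s=L^2(s,T;\mathcal H)$ and $M_s=M_{[s,T]}$. Theorem 3.2 with initial time $s$ gives $L_sy=g(\cdot)\Phi(s)^{-1}y$.

**3.2. The bands.** Write $\Sigma_s=\sigma(N(s))$ and $\Sigma=\Sigma_0$.

THEOREM 3.3. *Assume* (C).

(i) *$\Sigma_s=\sigma_{\rm ess}(M_s)$ for $s<T$, and $\Sigma_t\subset\Sigma_s$ for $s\le t\le T$.*

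(ii) *If $O$ is a component of $\mathbf R\setminus\Sigma_T$, then $O\setminus\Sigma_s$ is an interval, possibly empty. Consequently, $\Sigma$ is a union of at most $m$ compact intervals, each containing an eigenvalue of $R(T)+D(T)'HD(T)$.*

(iii) *$\sigma(M)\subset[\min\Sigma,\max\Sigma]$. In particular, if $m=1$, then $\sigma(M)=\Sigma$ is an interval or a point.*

*Proof.* (i) By continuity, the spectrum of $N_{[s,T]}$ is $\bigcup_{t\ge s}\Sigma_t$. This operator commutes with multiplication by scalar functions, so it has no eigenvalue of finite multiplicity. Also, $N(s)$ is a finite rank perturbation of $0\oplus M_s$. Two applications of Weyl's theorem give

$$
\bigcup_{t\ge s}\Sigma_t=\sigma_{\rm ess}(M_s)=\sigma_{\rm ess}(N(s))\subset\Sigma_s .
$$

(ii) Let $a<b$ belong to $O\setminus\Sigma_s$. By (i), they lie in the resolvent set of $N(t)$ for all $t\ge s$. The projection $\mathbf 1_{(a,b)}(N(t))$ is therefore norm continuous on $[s,T]$. It vanishes at $T$, hence at $s$. This proves the first assertion. Since $\Sigma_s$ is bounded, it follows that every point of $O\cap\Sigma_s$ is joined within $\Sigma_s$ to a finite endpoint of $O$.

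(iii) By (3.1), $M$ is a compression of $N(0)$. □

We next compute $\Sigma$ from the finite-dimensional equation (2.6). Put $\tilde P(t,z)=P_0(t)-P(t,z)$.

THEOREM 3.4. *Assume* (C). *There is a finite positive measure $\kappa$ such that*

$$
\int\frac{\kappa(d\lambda)}{\lambda-z}=\int_0^T\Big[\mathbf{Tr}\,\Theta^{-1}+\mathbf{Tr}\big(\tilde P+\tilde PD\Theta^{-1}D'\tilde P\big)\Big](t,z)\,dt,\qquad z\notin\mathbf R, \tag{3.3}
$$

*and its support is $\Sigma$.*

*Proof.* Define $\Gamma(t):\mathbf C^m\oplus\mathbf C^n\to\mathcal H$ by $\Gamma(t)(a,b)=(a,L_tb)$. By block inversion, the integrand in (3.3) equals $\mathbf{Tr}\,\Gamma^*(N-z)^{-1}\Gamma$. Thus (3.3) holds with

$$
\kappa(\Delta)=\int_0^T\mathbf{Tr}\,\Gamma(t)^*\mathbf 1_\Delta(N(t))\Gamma(t)\,dt,
$$

and the support of $\kappa$ lies in $\Sigma$.

Conversely, let $\Delta$ be a bounded open interval with $\kappa(\Delta)=0$. For continuous $f$ supported in $\Delta$, we have $f(N(t))\Gamma(t)=0$ for almost every $t$, and hence for every $t$. So the range $\mathcal Y_t$ of $\mathbf 1_\Delta(N(t))$ is orthogonal to the range of $\Gamma(t)$. Its elements have the form $(0,w)$ with $L_t^*w=0$, and $N(t)(0,w)=(0,M_tw)$. Writing $\mathcal Z_t(\Delta)=\mathbf 1_\Delta(M_t)\mathcal Z_t$, we conclude that

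$$
\mathcal Y_t\subset0\oplus\mathcal Z_t(\Delta),\qquad t<T. \tag{3.4}
$$

Fix $s<T$ and let $\mathcal Y=\{\phi\in L^2(s,T;\mathcal H):\phi(t)\in\mathcal Y_t\text{ a.e.}\}$. The ranges of $g(t)$ and $h(t)^*$ lie in that of $\Gamma(t)$. Hence $M_s=N_{[s,T]}$ and $L_s^*=0$ on $\mathcal Y$. It follows that $\mathcal Y$ reduces $M_s$ and is contained in $\mathcal Z_s(\Delta)$.

We claim that $\mathcal Y=\mathcal Z_s(\Delta)$. On $\mathcal Y^\perp$ the operator $N_{[s,T]}$ has no spectrum in $\Delta$, so $M_s$ has only discrete spectrum there. If the claim failed, there would be an eigenvector $\phi\perp\mathcal Y$ with eigenvalue $\lambda\in\Delta$ and $L_s^*\phi=0$. The last condition says that $\int_s^Tg^*\phi\,dt=0$, so

$$
(N(t)-\lambda)\phi(t)=-g(t)\int_s^th\phi\,dr+h(t)^*\int_s^tg^*\phi\,dr .
$$

Since $\phi(t)\perp\mathcal Y_t$, this gives $\|\phi(t)\|\le c\int_s^t\|\phi\|dr$. By Gronwall's inequality $\phi=0$, and the claim is proved.

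By the claim and (3.4), every element of $\mathcal Z_s(\Delta)$ has $v=0$ and $w(t)\in\mathcal Z_t(\Delta)$ for almost every $t$. Induction on $k$, for all $s$ simultaneously, shows that its chaos kernel of order $k$ vanishes. Thus $\mathcal Z_s(\Delta)=0$. By (3.4), $\mathcal Y_0=0$, which means that $\Delta\cap\Sigma=\emptyset$. □

COROLLARY 3.5. *Assume* (C). *If* (2.6) *with $z=\lambda\in\mathbf R$ has a solution on $[0,T]$, then $\lambda\notin\Sigma$.*

*Proof.* The solution persists for complex $z$ near $\lambda$, is holomorphic in $z$, and is real for real $z$. Stieltjes inversion in (3.3) shows that $\kappa$ vanishes near $\lambda$. □

## 4. The absolutely continuous spectrum.

This section proves the main result.

THEOREM 4.1. *Under* (S), *the absolutely continuous part of $M$ is unitarily equivalent to multiplication by $\lambda$ on $L^2(\Sigma,d\lambda;\ell^2)$.*

Together with Theorem 3.3, this gives the following alternative.

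COROLLARY 4.2. *Assume* (S) *and $m=1$. Either there is a real $\lambda$ such that the cost with weight $R-\lambda$ and initial state zero vanishes for every control, or $\sigma(M)$ is an interval of positive length covered by absolutely continuous spectrum of infinite multiplicity. The Hessian has an orthonormal basis of eigenvectors only in the first case.*

Hölder continuity of order less than one cannot replace (S). For $B=D=0$ and $m=1$, the Hessian is multiplication by $R(t)$. If $R$ is a Cantor function, whose Hölder exponent can be arbitrarily close to one, then $\Sigma=[0,1]$ and $M$ has pure point spectrum.

The proof of Theorem 4.1 rests on the following condition on a pair $(t_0,\lambda_0)$: for one choice of sign and some $c_0,c_1>0$,

$$
\pm\dot N(t_0)+c_1(N(t_0)-\lambda_0)^2\ge c_0. \tag{4.1}
$$

We first show that this condition holds at some time for almost every point of $\Sigma$. We then show that it produces absolutely continuous spectrum.

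**4.1. Motion of the band edges.**

LEMMA 4.3. *Assume* (S). *For almost every $\lambda\in\Sigma$ there is $s_0\in(0,T)$ such that $\lambda\in\Sigma_{s_0}$ and $(s_0,\lambda)$ satisfies* (4.1).

*Proof.* Fix a component $O$ of $\mathbf R\setminus\Sigma_T$. For $\lambda\in O\cap\Sigma$, let $s(\lambda)=\max\{t:\lambda\in\Sigma_t\}$, which is less than $T$. Put $s(\lambda)=-1$ on $O\setminus\Sigma$.

By Theorem 3.3(ii), the sets $\{\lambda:s(\lambda)<t\}$ are intervals. Hence $O$ splits into two intervals, possibly empty, such that $s(\cdot)$ is nonincreasing on the first and nondecreasing on the second. In particular, $s(\cdot)$ has a finite derivative almost everywhere.

The function $s(\cdot)$ cannot vanish on an open interval. Otherwise the midpoint would lie in $\Sigma_0$ and at a fixed positive distance from $\Sigma_t$ for all $t>0$, contrary to the continuity of $N$. So $s(\cdot)$ has at most two zeros.

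It therefore suffices to consider a point $\lambda$ of differentiability, interior to one of the two intervals, with $s_0=s(\lambda)>0$. Replacing $(N,\lambda)$ by $(-N,-\lambda)$ if necessary, assume that it is the second interval. There are $d,b>0$ such that $s(\cdot)\le s_0$ on $[\lambda-2d,\lambda]$ and $s(\lambda+b\delta)<s_0+\delta$ for small $\delta>0$. Thus $N(s_0+\delta)$ has no spectrum in $[\lambda-2d,\lambda+b\delta]$. For small $\delta$, the spectral theorem gives

$$
(N(s_0+\delta)-\lambda)(N(s_0+\delta)-\lambda+d)\ge bd\delta .
$$

With $N_0=N(s_0)-\lambda$ and $N_1=\dot N(s_0)$, the left side equals

$$
N_0(N_0+d)+\delta(dN_1+N_0N_1+N_1N_0)+o(\delta).
$$

Fix $\delta$ so that the remainder has norm at most $bd\delta/2$. Then

$$
\langle N_1e,e\rangle\ge\tfrac b2\|e\|^2-c\|N_0e\|\|e\|,\qquad e\in\mathcal H,
$$

and Young's inequality gives (4.1). □

**4.2. A commutator estimate.** Fix $\beta\in(1,1+\alpha)$. For $\ell\ge1$ and $k\in\mathbf R$, let $G$ and $F$ be the Fourier multipliers on vector-valued $L^2(\mathbf R)$ with symbols

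$$
\gamma(\nu)=\big(1+(\nu-k)^2/\ell^2\big)^{-\beta/4},\qquad f(\nu)=\int_{-\infty}^\nu\gamma(r)^2dr .
$$

We have $0\le G\le1$ and $0\le F\le c\ell$. For fixed $\ell$, both $G$ and $F^{1/2}$ tend strongly to zero as $k\to+\infty$.

LEMMA 4.4. *Let $X$ be a compactly supported $C^{1,\alpha}$ function on $\mathbf R$ whose values are bounded operators between two Hilbert spaces. There are numbers $\varepsilon(\ell)$, independent of $k$ and tending to zero as $\ell\to\infty$, such that for all square integrable $\phi,\psi$,*

$$
\|GX\phi-XG\phi\|\le\varepsilon(\ell)\|G\phi\|, \tag{4.2}
$$

$$
\big|\langle i(FX-XF)\phi,\psi\rangle-\langle\dot XG\phi,G\psi\rangle\big|\le\varepsilon(\ell)\|G\phi\|\|G\psi\|. \tag{4.3}
$$

*Proof.* Conjugation by $e^{iks}$ reduces the proof to $k=0$. We must show that

$$
T_1(X)=GXG^{-1}-X,\qquad T_2(X)=iG^{-1}(FX-XF)G^{-1}-\dot X
$$

tend to zero in norm. Here both are regarded as forms on functions with compactly supported Fourier transform.

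First let $Y$ be an operator-valued Schwartz function whose Fourier transform is supported in $[-r,r]$, where $r\ge1$. Divide the frequency axis into intervals of length $r$. In the corresponding orthogonal decomposition, $Y$ is block tridiagonal. On the union $\omega$ of two adjacent intervals,

$$
\frac{\sup_\omega\gamma}{\inf_\omega\gamma}\le cr^{\beta/2},\qquad
\frac{\sup_\omega f-\inf_\omega f}{\inf_\omega\gamma^2}\le cr^\beta,
$$

with $c$ independent of $r$ and $\ell$. Indeed, if $r\le\ell$ or $\operatorname{dist}(0,\omega)\ge r$, then $\gamma$ varies by a bounded factor on $\omega$. In the remaining case, use $\gamma^2\ge c(\ell/r)^\beta$ on $\omega$, together with $\gamma\le1$ and $0\le f\le c\ell$.

In each block we may subtract a constant from $F$ without changing the commutator. Using also Bernstein's inequality $\|\dot Y\|_\infty\le r\|Y\|_\infty$, we get

$$
\|T_1(Y)\|+\|T_2(Y)\|\le cr^\beta\|Y\|_\infty. \tag{4.4}
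$$

For fixed $Y$, the left side tends to zero as $\ell\to\infty$. To see this, write $Y(s)=\int_{-r}^r\hat Y(\theta)e^{i\theta s}d\theta$. The norms of $T_1(e^{i\theta s})$ and $T_2(e^{i\theta s})$ are the suprema over $\nu$ of

$$
\Big|\frac{\gamma(\nu+\theta)}{\gamma(\nu)}-1\Big|\qquad\text{and}\qquad\Big|\frac{f(\nu+\theta)-f(\nu)}{\gamma(\nu+\theta)\gamma(\nu)}-\theta\Big|.
$$

These tend to zero uniformly for $|\theta|\le r$, because $|d\log\gamma/d\nu|\le c/\ell$.

Finally, the Littlewood–Paley decomposition gives $X=\sum_{j\ge0}X_j$, with convergence in $C^1$. Here $X_j$ is a Schwartz function with Fourier transform supported in $[-2^j,2^j]$, and $\|X_j\|_\infty\le c2^{-j(1+\alpha)}$. Since $\beta<1+\alpha$, the lemma follows from (4.4) by dominated convergence. □

PROPOSITION 4.5. *Assume* (S). *Let $I=[a,b]\subset[0,T)$, $t_0\in(a,b)$, and $\lambda_0\in\Sigma_{t_0}$, and suppose that* (4.1) *holds. If $S$ is a Borel set with $\mathbf 1_S(M_I)=1$, then*

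$$
\liminf_{\epsilon\downarrow0}\ \epsilon^{-1}\mathbf{mes}\big(S\cap(\lambda_0-\epsilon,\lambda_0+\epsilon)\big)>0 .
$$

*Proof. Step* 1: *an a priori inequality.* Extend $N,g,h$ from $I$ to compactly supported $C^{1,\alpha}$ functions on $\mathbf R$, keeping $N$ self-adjoint. Choose real $\chi,\chi_1\in C_c^\infty(a,b)$ with $\chi=1$ near $t_0$ and $\chi_1\chi=\chi$. If their supports are close enough to $t_0$ and $c_1$ is enlarged, then

$$
\pm\dot N+c_1(N-\lambda)^2+c_1(1-\chi_1)^2\ge c_0/2\quad\text{on }\mathbf R \tag{4.5}
$$

for all $\lambda$ in a bounded open interval $\Delta_0\ni\lambda_0$.

For $\phi\in L^2(I;\mathcal H)$ and $\lambda\in\Delta_0$, put

$$
\xi(s)=\int_a^sh\phi\,dt,\qquad\eta(s)=\int_s^bg^*\phi\,dt,\qquad\psi=\chi\phi,\qquad\rho=\chi(M_I-\lambda)\phi .
$$

With $\partial=d/ds$, formula (3.2) and the product rule give

$$
(N-\lambda)\psi=\rho-g\chi\xi-h^*\chi\eta,\qquad h\psi=\partial(\chi\xi)-\dot\chi\xi,\qquad g^*\psi=-\partial(\chi\eta)+\dot\chi\eta. \tag{4.6}
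$$

Let $Y\phi$ be the list of the eight functions $G\zeta$ and $F^{1/2}\zeta$, where $\zeta$ runs over $\chi\xi,\chi\eta,\dot\chi\xi,\dot\chi\eta$. Let $\varepsilon=\varepsilon(\ell)$ serve in Lemma 4.4 for each of $N,g,h^*,\chi_1$, and take $\ell$ large enough that $\varepsilon\le1$. From (4.2), (4.3), and (4.6),

$$
\begin{aligned}
\|(1-\chi_1)G\psi\|&\le\varepsilon\|G\psi\|,\\
\|(N-\lambda)G\psi\|&\le\varepsilon\|G\psi\|+\|\rho\|+c\|Y\phi\|,\\
|\langle\dot NG\psi,G\psi\rangle|&\le\varepsilon\|G\psi\|^2+2|\operatorname{Im}\langle F(N-\lambda)\psi,\psi\rangle| .
\end{aligned}
$$

We estimate the last term. By (4.3), the number $\langle F(g\chi\xi+h^*\chi\eta),\psi\rangle$ differs by at most $c\|Y\phi\|\|G\psi\|$ from

$$
\langle F\chi\xi,g^*\psi\rangle+\langle F\chi\eta,h\psi\rangle
=2\operatorname{Re}\langle F\chi\eta,\partial(\chi\xi)\rangle+\langle F\chi\xi,\dot\chi\eta\rangle-\langle F\chi\eta,\dot\chi\xi\rangle .
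$$

The equality uses (4.6), integration by parts, and the fact that $F$ commutes with $\partial$. The first term on the right is real, so

$$
|\operatorname{Im}\langle F(N-\lambda)\psi,\psi\rangle|\le\|F\|\|\rho\|\|\psi\|+c\|Y\phi\|\|G\psi\|+\|Y\phi\|^2 .
$$

Now apply (4.5) to $G\psi$. Fix $\ell$ so large that the terms containing $\varepsilon$ can be absorbed, and use Young's inequality. Displaying the dependence on $k$, we obtain

$$
\|G_k\chi\phi\|^2\le c\|(M_I-\lambda)\phi\|\|\phi\|+c\|Y_k\phi\|^2, \tag{4.7}
$$

where $c$ is independent of $k$, $\phi$, and $\lambda\in\Delta_0$.

Each of the four maps $\phi\mapsto\zeta$ is Hilbert–Schmidt. The operators $G_k$ and $F_k^{1/2}$ are uniformly bounded and tend strongly to zero. Therefore $\|Y_k\|_{\rm HS}\to0$ as $k\to+\infty$.

*Step* 2: *an inequality between measures.* Let $\Delta\subset\Delta_0$ be an interval. Apply (4.7) with $\lambda\in\Delta$ to vectors in the range of $\mathbf 1_\Delta(M_I)$, and take adjoints. For $\zeta\in L^2(\mathbf R;\mathcal H)$ this gives

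$$
\|\mathbf 1_\Delta(M_I)\chi G_k\zeta\|^2\le c\big(\mathbf{mes}(\Delta)+\|Y_k\mathbf 1_\Delta(M_I)\|_{\rm HS}^2\big)\|\zeta\|^2 .
$$

Both sides are finite measures in $\Delta$, so the inequality holds for all Borel subsets of $\Delta_0$. Applied to $\Delta\cap S$, it yields

$$
\|\mathbf 1_\Delta(M_I)\chi G_k\zeta\|^2\le c\big(\mathbf{mes}(\Delta\cap S)+\|Y_k\|_{\rm HS}^2\big)\|\zeta\|^2 . \tag{4.8}
$$

*Step* 3: *the high frequency limit.* For a unit vector $e\in\mathcal H$, take $\zeta=e^{iks}(G_0^{-1}\chi_1)e$. Its norm is independent of $k$ and $e$, and $\chi G_k\zeta=e^{iks}\chi e$.

Since $M_I-N_I$ is compact, $e^{-iks}M_Ie^{iks}\to N_I$ strongly. The spectral measures of the vector $\chi e$ therefore converge weakly. For open $\Delta\subset\Delta_0$, (4.8) implies

$$
\int_I\chi(s)^2\|\mathbf 1_\Delta(N(s))e\|^2ds\le c\,\mathbf{mes}(\Delta\cap S). \tag{4.9}
$$

Take $\Delta=(\lambda_0-\epsilon,\lambda_0+\epsilon)$, and choose $e$ with $\|(N(t_0)-\lambda_0)e\|\le\epsilon/4$. As $N$ is Lipschitz, $\|(N(s)-\lambda_0)e\|\le\epsilon/2$ for $|s-t_0|\le c\epsilon$. For these $s$ we have $\|\mathbf 1_\Delta(N(s))e\|^2\ge3/4$. The left side of (4.9) is thus at least $c\epsilon$ for small $\epsilon$. □

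**4.3. Proof of Theorem 4.1.** Let $d(\lambda)$ and $d_I(\lambda)$ be the multiplicity functions of the absolutely continuous parts of $M$ and $M_I$. Here $I$ runs over the nondegenerate compact subintervals of $[0,T)$ with rational endpoints. The set $S_I=\{d_I\ge1\}$, together with a Lebesgue null set, carries the spectral measure of $M_I$.

Disjoint intervals $I_1,\dots,I_r$ can be completed to a finite partition of $[0,T]$. Proposition 2.3(i) then gives

$$
d(\lambda)\ge d_{I_1}(\lambda)+\dots+d_{I_r}(\lambda)\quad\text{a.e.} \tag{4.10}
$$

There are only countably many such families. Hence almost every $\lambda\in\Sigma$ has the following three properties:

* All the inequalities (4.10) hold at $\lambda$.
* Every $S_I$ that does not contain $\lambda$ has Lebesgue density zero at $\lambda$.
* The conclusion of Lemma 4.3 holds.

Fix such a $\lambda$ and the corresponding $s_0$. By continuity, $(t,\lambda)$ satisfies (4.1) for all $t$ in some interval $(s_0-\delta,s_0)\subset(0,T)$. For these $t$ we also have $\lambda\in\Sigma_{s_0}\subset\Sigma_t$. Proposition 4.5 shows that $\lambda\in S_I$ for every $I$ in this interval. There are arbitrarily many disjoint such $I$, so $d(\lambda)=\infty$.

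Outside $\Sigma$ the spectrum is discrete, so $d=0$ almost everywhere there. □

## 5. The singular spectrum and the set of optimal controls.

**5.1. A gap in the possible multiplicities.** The next result needs only (A).

THEOREM 5.1. *The multiplicity of the singular part of $M$ is at most $n$ or infinite, almost everywhere with respect to its spectral measure. In particular, every eigenspace of $M$ has dimension at most $n$ or infinite.*

*Proof.* Suppose not. Then there are a Lebesgue null Borel set $\Delta$, a finite measure $\rho\neq0$ on $\Delta$, and an integer $r>n$ with the following property: on the range $\mathcal E$ of $\mathbf 1_\Delta(M)$, the operator $M$ is represented as multiplication by $\lambda$ on $L^2(\Delta,\rho;\mathbf C^r)$.

Fix $s\in(0,T)$, and let $\bar Xu=Ex(s)$, where $x(0)=0$. Then $\bar X\Pi_s=0$, and (2.4) gives

$$
\Pi_sM=M_s\Pi_s+L_s\bar X. \tag{5.1}
$$

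Define $\Gamma:\mathbf C^{2n}\to\mathcal U$ by $\Gamma(a,b)=L_sa+\bar X^*b$. Let $\mathcal G_s$ be the smallest closed $M$-invariant subspace containing the range of $\Gamma$.

We first show that the singular part of $M|_{\mathcal G_s}$ has multiplicity at most $n$. Put $\Psi(z)=\Gamma^*(M-z)^{-1}\Gamma$ and $u=(M-z)^{-1}\Gamma(a,b)$. By (5.1),

$$
L_s^*u=-L_s^*(M_s-z)^{-1}L_s(\bar Xu-a).
$$

Thus the vectors $\Psi(z)(a,b)-(0,a)=(L_s^*u,\bar Xu-a)$ lie in an $n$-dimensional subspace. In other words, $\Psi(z)$ differs by a constant matrix from a matrix of rank at most $n$.

The multiplicity of $M|_{\mathcal G_s}$ is the rank of the density of the matrix measure $\Gamma^*\mathbf 1_{(\cdot)}(M)\Gamma$ with respect to its trace. By Proposition 2.3(ii), at almost every point for the singular part, this density is the limit of $\Psi(\lambda+i\epsilon)/\mathbf{Tr}\,\Psi(\lambda+i\epsilon)$, and the denominator tends to infinity. The constant matrix disappears in the limit, so the rank is at most $n$.

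It follows that the projection $\Xi_s$ of $\mathcal E$ onto $\mathcal E\cap\mathcal G_s^\perp$ is multiplication by a projection matrix of rank at least $r-n$. For the constant coordinate functions $e_1,\dots,e_r\in\mathcal E$, this gives

$$
\sum_{j=1}^r\|\Xi_se_j\|^2\ge(r-n)\rho(\Delta). \tag{5.2}
$$

Now let $u\in\mathcal E\cap\mathcal G_s^\perp$. Then $\bar XM^ju=0$ and $L_s^*M^ju=0$ for all $j$. By (5.1), $\Pi_sM^ju=M_s^j\Pi_su$, and so $\Pi_su\in\mathcal Z_s$. Since $M$ has finite multiplicity on $\Delta$, Lemma 2.2 forces $\mathcal Z_s\perp\mathcal E$. Therefore $\|\Pi_su\|^2=\langle\Pi_su,u\rangle=0$.

We conclude that $\|\Xi_se_j\|\le\|e_j-\Pi_se_j\|$, which tends to zero as $s\downarrow0$. This contradicts (5.2). □

COROLLARY 5.2. *Under* (A), *if problem* (1.1) *has an optimal control for a given $y$, then its optimal controls form an affine space whose dimension belongs to $\{0,1,\dots,n,\infty\}$. Each of these values occurs for suitable data.*

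*Proof.* The optimal controls form a translate of the real kernel of $M$, whose complexification is $\ker M$.

For $0\le k\le n$, take $m=n$, $dx=u\,dt$, $y=0$, $T=\pi/2$, $R=1$, and $H=0$, and let $-Q$ be an orthogonal projection of rank $k$. Wirtinger's inequality, applied to each path, shows that $J\ge0$, with equality exactly when $u(t)=\xi\cos t$ for some $\xi$ with values in the range of $Q$. Adaptedness makes $\xi$ deterministic, so the dimension is $k$. The dimension is infinite whenever $M=0$. □

**5.2. Constant coefficients.** Suppose that all coefficients are constant. Let $\Lambda$ be the open set of real $\lambda$ for which $R-\lambda$ and $R-\lambda+D'HD$ are invertible and $\mathcal R(H,\lambda)$ is positive or negative definite. Two cases are worth noting:

* If $H=0$ and $Q$ is definite, then $\Lambda=\mathbf R\setminus\sigma(R)$, whatever $A,B,C,D$ are.
* If $n=1$, then $\Lambda$ has finite complement unless the rational function $\mathcal R(H,\cdot)$ vanishes identically.

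THEOREM 5.3. *For constant coefficients, the restriction of $M$ to the range of $\mathbf 1_\Lambda(M)$ is unitarily equivalent to multiplication by $\lambda$ on*

$$
L^2(\Sigma\cap\Lambda,d\lambda;\ell^2)\ \oplus\ L^2(\Lambda,\mu_0^{\rm sing}),
$$

*where $\mu_0^{\rm sing}$ is the singular part of the matrix measure $\mu_0$ in* (2.7).

*Proof.* By Theorem 4.1 and the decomposition $\mathcal U=\mathcal K_0\oplus\mathcal Z_0$, it suffices to show that $M|_{\mathcal Z_0}$ has no singular part in $\Lambda$. We do this by varying the horizon. Let $M^t$ be the Hessian for the horizon $[0,t]$ with terminal weight $H$. Let $X_tu=x(t)\in L^2(\mathcal F_t;\mathbf C^n)$, where $x(0)=0$.

*Step* 1: *observation at the final time.* Let $\lambda\notin\sigma(R)$ and $f=(M^t-\lambda)u$. By (2.3),

$$
u=(R-\lambda)^{-1}(f-B'p-D'q).
$$

Substitute this in the drift of $x$. Then $(x,p)$, with martingale integrands $(Cx+Du,q)$, solves a backward stochastic differential equation. Its drift is linear in $(x,p,q,f)$, and its terminal value is $(X_tu,HX_tu)$. The standard estimate for such equations [18, Chapter 7] bounds the $L^2$ norms of $p$ and $q$ by $c(\|f\|+\|X_tu\|)$. Hence

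$$
\|u\|\le c\big(\|(M^t-\lambda)u\|+\|X_tu\|\big).
$$

Covering by sufficiently short intervals, we deduce for every Borel set $\Delta\subset\Lambda$ that

$$
X_t\mathbf 1_\Delta(M^t)=0\quad\Longrightarrow\quad\mathbf 1_\Delta(M^t)=0. \tag{5.3}
$$

*Step* 2: *averaging over the horizon.* Fix $\lambda_0\in\Lambda$, and suppose that $\mathcal R(H,\lambda_0)\le-2c_0<0$. In the positive definite case, reflect the square used below in the real axis.

Let $\hat P(\tau,z)$ solve $\partial_\tau\hat P=\mathcal R(\hat P,z)$ with $\hat P(0,z)=H$. Choose $\delta>0$ so that, for complex $\tau,z$ with $|\tau|<2\delta$ and $|z-\lambda_0|<2\delta$, this function is holomorphic and $\|\partial_\tau\hat P-\mathcal R(H,\lambda_0)\|\le c_0$.

Take such a $z$ with $\operatorname{Im}z>0$. For $\tau\in[0,\delta]$, Proposition 2.1 gives $\operatorname{Im}\hat P\le0$. Integrating in the vertical direction, we get

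$$
\operatorname{Im}\hat P(\tau,z)\le-c_0\operatorname{Im}\tau\qquad\text{on the square }[0,\delta]+i[0,\delta].
$$

Fix $t>0$ and $\zeta\in L^2(\mathcal F_t;\mathbf C^n)$. On this square the operator

$$
\mathcal A(\tau,z)=M^t+X_t^*(\hat P(\tau,z)-H)X_t-z
$$

has imaginary part at most $-\operatorname{Im}z$, so it is invertible. Put $u=\mathcal A(\tau,z)^{-1}X_t^*\zeta$ and $\varphi(\tau,z)=\langle X_tu,\zeta\rangle=\langle u,\mathcal Au\rangle$. Then

$$
c_0\operatorname{Im}\tau\,\|X_tu\|^2\le\operatorname{Im}\varphi\le\|X_tu\|\|\zeta\| .
$$

Thus $\operatorname{Im}\varphi(\cdot,z)$ is nonnegative and harmonic in the square, and continuous on its closure. At the center it is at most $2\|\zeta\|^2/(c_0\delta)$.

The harmonic measure seen from the center has a density bounded below on each compact interval $I\subset(0,\delta)$ of the lower side. Consequently,

$$
\int_I\operatorname{Im}\varphi(\tau,z)\,d\tau\le c_I\|\zeta\|^2, \tag{5.4}
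$$

uniformly in $z$.

For real $\tau>0$, split the controls on $[0,t+\tau]$ at time $t$. By (2.4) and (2.7), $\mathcal A(\tau,z)$ is the Schur complement in $M^{t+\tau}-z$ obtained by eliminating $u^+$. Hence

$$
\varphi(\tau,z)=\langle(M^{t+\tau}-z)^{-1}X_t^*\zeta,X_t^*\zeta\rangle .
$$

So (5.4) bounds the Poisson integral of the measure $\Delta\mapsto\int_I\|\mathbf 1_\Delta(M^{t+\tau})X_t^*\zeta\|^2d\tau$ near $\Delta_0=(\lambda_0-\delta,\lambda_0+\delta)\cap\Lambda$. This measure is therefore absolutely continuous on $\Delta_0$.

*Step* 3: *return to the given horizon.* Let $\Delta\subset\Delta_0$ be a Lebesgue null Borel set. Apply Step 2 for every rational $t>0$ and a countable dense set of $\zeta$. For almost every $T_1>T$ we obtain

$$
X_t\mathbf 1_\Delta(M^{T_1})=0\quad\text{for all positive rational }t\in(T_1-\delta,T_1).
$$

Let $t\uparrow T_1$ and use (5.3). This gives $\mathbf 1_\Delta(M^{T_1})=0$.

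Fix one such $T_1$. By time invariance and Lemma 2.2 with $s=T_1-T$, the operator $M^{T_1}$ contains a copy of $M|_{\mathcal Z_0}$. So the latter has no spectral mass on $\Delta$. Countably many sets $\Delta_0$ cover $\Lambda$, and the proof is complete. □

COROLLARY 5.4. *Suppose that the coefficients are constant, that $0\in\Lambda$, and that the infimum of $J$ in* (1.1) *is finite for every $y$. Then each $y$ has at most one optimal control.*

*Proof.* Finiteness implies $L_0y\perp\ker M$ for every $y$, so $\mu_0(\{0\})=0$. By Theorem 5.3, $\ker M=0$. □

## 6. An example.

We return to Example 1.1, now with an arbitrary horizon:

$$
dx=u\,dt+u\,dW,\qquad J=E\,x(T)^2 .
$$

Let $\lambda_-<1<\lambda_+$ be the roots of $\lambda-1-\log\lambda=T$. We show that *$M$ is unitarily equivalent to multiplication by $\lambda$ on $L^2([\lambda_-,\lambda_+],d\lambda;\ell^2)$.*

Equation (2.6) reads $\dot P=P^2/(P-z)$ with $P(T)=1$. For $\operatorname{Im}z>0$ its solution never vanishes, and it satisfies

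$$
\log P+\frac zP=z-(T-t),\qquad-\pi\le\arg P\le0. \tag{6.1}
$$

An equation of this Lambert type also describes the monotone Poisson law; see [3]. By (6.1), both $P$ and $1/P$ are bounded when $z$ is bounded and stays away from zero.

*The spectrum.* Let $\lambda>0$. For $z=\lambda$, a real solution of (6.1) must be positive, and the minimum of $\log P+\lambda/P$ over $P>0$ is $1+\log\lambda$.

If $\lambda-1-\log\lambda<T-t$, it follows that all limit points of $P(t,\lambda+i\epsilon)$ as $\epsilon\downarrow0$ are nonreal. By (2.7), $[\lambda_-,\lambda_+]\subset\sigma(M)$.

If $\lambda-1-\log\lambda>T$, the same first integral keeps the real solution of (2.6) in a compact subset of $(0,\infty)\setminus\{\lambda\}$. This solution exists on $[0,T]$, so $\lambda\notin\Sigma$ by Corollary 3.5. Since $\sigma(M)=\Sigma$ is an interval, it equals $[\lambda_-,\lambda_+]$.

*The singular part.* The function $P(0,z)$ is bounded near $\Sigma$, so $\mu_0$ is absolutely continuous. Also $\mathcal R(1,\lambda)=1/(\lambda-1)$, so $\Lambda=\mathbf R\setminus\{0,1\}$. By Theorem 5.3, it only remains to exclude the eigenvalue $1$.

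Suppose that $M_su=u$. The second component of (3.2), on $[s,T]$, gives

$$
(M_t-1)w(t)+L_tv(t)=0\quad\text{for almost every }t.
$$

If $v(t)\ne0$, then the range of $L_t$ lies in that of $M_t-1$. By (2.7), $\operatorname{Im}P(t,1+i\epsilon)=O(\epsilon)$. This is impossible, since the limit points are nonreal for every $t<T$. Hence $v=0$ and $M_tw(t)=w(t)$ almost everywhere. Induction on the order of the chaos kernels, for all $s$ simultaneously, gives $u=0$.

Adding a constant control weight $r$ shifts the spectrum by $r$, so the cost is then convex exactly when $r\ge-\lambda_-$. For $T=1$ this is the threshold $r\approx-0.1586$ known from [5]. It is the lower edge of a band in whose interior the Riccati solution becomes complex.

## 7. Conclusion.

The matrix $R+D'PD$, whose kernel describes the optimal controls in [1], is the Schur complement of an operator $N(s)$ that carries the essential spectrum of the cost. For continuous coefficients this spectrum has at most $m$ bands, which the Riccati equation with a complex control weight determines. For $C^{1,\alpha}$ coefficients, their endpoints determine the absolutely continuous part of the Hessian up to unitary equivalence.

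Three questions are left open. We do not know whether Theorem 4.1 holds for Lipschitz coefficients. For constant coefficients, we have not excluded singular continuous spectrum in general, and we have not identified the singular part outside the set $\Lambda$.
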